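\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cd}{\,|\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Conditions on Effect Heterogeneity that Guarantee\\ Faithfulness in Linear Structural Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give conditions on a structural causal model that imply faithfulness with no exceptional parameter values and no restriction on the signs or means of the effects. Consider a linear Gaussian model on a directed ancestral graph, in which the edge parameters vary from unit to unit independently of one another. If each takes finitely many values, and at least two, then the population distribution is faithful to the graph, even when paths cancel exactly on average. Arbitrary non-degenerate laws are allowed if each unit is observed at least three times and the noise covariance is bounded below. For directed acyclic graphs we also prove a nonparametric version: the conditional densities need only be within constant factors of those of such a finite-valued model with power-law noise of a common exponent. The proofs rest on an algebraic theorem, that the partial covariance of a connected pair cannot vanish on a parameter grid with two points per edge. For these models the ordered stabilities assumed by Sadeghi and Soo hold automatically, and every natural structure-learning algorithm is correct, also when some variables are unobserved.
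\end{abstract}

\section{Introduction}

Constraint-based structure learning infers a causal graph from the conditional independencies of a distribution. Its standard assumption is \emph{faithfulness}: every conditional independence is due to a separation in the graph \citep{sgs}. The best-known failure occurs in linear models, where effects along two paths can cancel.

The usual defence is that such failures are exceptional. Unfaithful parameters have Lebesgue measure zero in Gaussian and discrete models \citep{sgs,meek}, and unfaithful distributions are nowhere dense in nonparametric ones \citep{boeken}. This has not settled the matter. Design or evolution may place a system in the exceptional set \citep{cartwright,andersen}, and cancellation is not confined to linear models \citep{vollmer}. Moreover, nearly unfaithful distributions obstruct uniform consistency \citep{robins}, and they can fill much of the parameter space \citep{uhler}.

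Another response is to weaken the assumption \citep{raskutti,teh}. \citet{ss} define \emph{natural} structure-learning algorithms, and seek conditions on the functions and noises of a structural causal model (SCM) under which these are correct. They obtain such conditions for the converse pairwise Markov property. Two further hypotheses, ordered upward- and downward-stability with respect to the causal graph, remain untestable assumptions, and their study for SCMs is left open. One would like a qualitative property of the mechanisms from which all of this follows. The published results of this kind that we know of either restrict the graph to a tree \citep{becker}, or concern undirected graphs and impose positive dependence \citep{fallat}.

We show that \emph{heterogeneity} of effects can be such a property. A linear SCM gives every unit of the population exactly the same coefficients. We let them vary across units, as in random-coefficient regression \citep{hildreth}. The idea that heterogeneity works against violations of faithfulness is due to \citet{steel}, who argued for it on philosophical grounds. It does not follow from the measure-zero theorems, for two reasons. If the coefficients take finitely many values, all their combinations might lie in the exceptional set. In addition, we observe only a mixture over units, and a mixture of dependent laws can be independent.

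Our main result, Theorem~\ref{thm:main}, concerns linear models on directed ancestral graphs, with Gaussian or finite Gaussian mixture noise. If the edge parameters are independent, finite-valued and non-constant, then the distribution is faithful. The variation may be arbitrarily small, and the mean effects may cancel exactly. The theorem also covers arbitrary laws with two atoms when the intercepts are zero, and arbitrary non-degenerate laws when each unit is observed three times and the noise covariance is bounded below. Theorem~\ref{thm:tail} is a nonparametric counterpart for directed acyclic graphs (DAGs), with finite-valued coefficients and noise of a common power-law tail. It allows arbitrary bounded nonlinear terms.

Both results rest on Theorem~\ref{thm:grid}. Choose any two admissible values for each edge parameter of a Gaussian model. Then every connection in the graph appears as a non-zero partial covariance at some combination of these values. The polynomial involved has degree up to two in each parameter, so the usual degree count \citep{alon} would need three values.

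Mixtures of causal models have been studied by \citet{saeed}, and independent random mechanisms with repeated observations by \citet{guo}. The learning results of both papers assume a form of faithfulness. Here it is the conclusion.

The paper is organized as follows. Section~\ref{sec:prelim} collects known definitions and results, and Section~\ref{sec:setting} defines the model. Section~\ref{sec:grid} proves the algebraic theorem. Sections~\ref{sec:gauss} and~\ref{sec:tail} treat Gaussian and heavy-tailed noise. Section~\ref{sec:learning} draws the consequences for structure learning, and Section~\ref{sec:summary} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and connecting paths}

Our graphs $G=(V,E)$ are \emph{directed ancestral graphs} \citep{rs}. They are simple, their edges are \emph{arrows} $u\to v$ and \emph{arcs} $u\leftrightarrow v$, they have no directed cycle, and no arc joins a node to one of its ancestors. A DAG is such a graph without arcs. We write $\pa(v)$ for the parents of $v$.

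An inner node of a path is a \emph{collider} if both of its edges on the path have an arrowhead at it, and a \emph{non-collider} otherwise. A path between $i,j\notin C$ is \emph{connecting given $C$} if no non-collider is in $C$, and every collider is in $C$ or has a descendant in $C$. We then call $i$ and $j$ \emph{connected given $C$}. For disjoint $A,B,C$, we write $A\perp B\cd C$ if no node of $A$ is connected given $C$ to a node of $B$. Graphs with the same separations are \emph{Markov equivalent}. A graph is \emph{maximal} if every non-adjacent pair is separated by some set.

The following choice of path is familiar from completeness proofs for separation criteria \citep{geiger,meek}.

\begin{lemma}\label{lem:path}
Let $i$ and $j$ be connected given $C$. Then there is a connecting path $\rho$ and, for each collider $h\notin C$ of $\rho$, a directed path $\delta_h$ from $h$ to $C$ such that:
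\begin{enumerate}[(a)]
\item only the last node of $\delta_h$ is in $C$;
\item $\delta_h$ meets $\rho$ only in $h$;
\item the paths $\delta_h$ are pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a connecting path $\rho$ with the fewest colliders, and take each $\delta_h$ shortest. This gives (a).

Suppose that $\delta_h$ first returns to $\rho$ at $w$, say on the side of $j$. Replace the part of $\rho$ between $h$ and $w$ by the corresponding part of $\delta_h$. The new path is connecting. Indeed, $w$ is in $C$ or has a descendant in $C$, and if $w$ is now a non-collider, then it was one before. The node $h$ is no longer a collider, and only $w$ can have become one. If it has, then $\rho$ leaves $w$ towards $h$ along an arrow, and remains directed until it reaches a collider. By acyclicity this collider is not $h$, so a second collider has been removed. In either case the number of colliders has decreased. This contradiction proves (b).

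If $\delta_h$ first meets $\delta_{h'}$ at $w$, replace the part of $\rho$ between $h$ and $h'$ by $h\to\cdots\to w\leftarrow\cdots\leftarrow h'$. This is again a connecting path with fewer colliders, which proves (c).
\end{proof}

\subsection{Markov and faithful distributions}

Let $P$ be the law of $(X_v)_{v\in V}$, and write $A\ci B\cd C$ when $X_A$ and $X_B$ are conditionally independent given $X_C$. The law $P$ is \emph{Markovian} to $G$ if $A\perp B\cd C$ implies $A\ci B\cd C$, and \emph{faithful} to $G$ if the two are equivalent. To show that a Markovian law is faithful, it suffices to show that $i\ci j\cd C$ fails whenever the nodes $i$ and $j$ are connected given $C$.

If $(X_i,X_j,X_C)$ has a Lebesgue density $p$ and $i\ci j\cd C$, then
\begin{equation}\label{eq:rank}
p(x,y,z)\,p(x',y',z)=p(x,y',z)\,p(x',y,z)
\end{equation}
for almost all $(x,x',y,y',z)$, and for all of them if $p$ is continuous.

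\emph{Ordered upward-stability} with respect to $G$ says that $i\ci j\cd C$ persists when an ancestor of $i$ or $j$ is added to $C$. \emph{Ordered downward-stability} says that it persists when we delete from $C$ a node that is not an ancestor of any node in $C\cup\{i,j\}$. An algorithm is \emph{natural} if its output joins exactly the pairs that no conditioning set makes independent, and $P$ satisfies both stabilities with respect to that output.

\begin{proposition}[{\citealp{sadeghi}; \citealp[Section~4]{ss}}]\label{prop:natural}
If $P$ is faithful to a maximal graph $G$, then $P$ satisfies both ordered stabilities with respect to $G$, and every output of a natural algorithm is Markov equivalent to $G$.
\end{proposition}

\subsection{Structural causal models}

An SCM on $G$ consists of equations $X_v=\phi_v(X_{\pa(v)},\epsilon_v)$, $v\in V$, in which $\epsilon_A$ and $\epsilon_B$ are independent whenever $A$ and $B$ are disjoint and no arc joins them.

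\begin{lemma}[{\citealp[Section~6.1]{ss}}]\label{lem:markov}
The law of an SCM on $G$ is Markovian to $G$.
\end{lemma}

Sadeghi and Soo also require noises joined by an arc to be dependent, but their proof of this lemma does not use that requirement.

\section{General setting for heterogeneous effects}\label{sec:setting}

For $\theta\in\R^E$ and $\omega\in(0,\infty)^V$ we define two $V\times V$ matrices. The matrix $B$ has $B_{vu}=\theta_{u\to v}$ for each arrow $u\to v$. The symmetric matrix $\Omega$ has diagonal $\omega$, and $\Omega_{uv}=\theta_{u\leftrightarrow v}$ for each arc. All other entries are zero. If $\Omega$ is positive definite and $\eta\sim\mathcal N(0,\Omega)$, then the equations
\begin{equation}\label{eq:scm}
X_v=\alpha_v+\sum_{u\in\pa(v)}\theta_{u\to v}X_u+\eta_v,\qquad v\in V,
\end{equation}
define a Gaussian vector with covariance $\Sigma=T\Omega T^\top$, where $T=(I-B)^{-1}$.

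\begin{definition}[Heterogeneous Gaussian SCM]\label{def:model}
Let the random variables $\theta_e$, $e\in E$, and the random pairs $(\alpha_v,\omega_v)$, $v\in V$, be mutually independent, with $\Omega$ positive definite almost surely. Given these parameters, generate $X$ by \eqref{eq:scm}. We call this a \emph{heterogeneous Gaussian SCM} on $G$, and denote the unconditional law of $X$ by $P$.

In the model with \emph{$m$ observations per unit}, the parameters are drawn once, \eqref{eq:scm} is applied to $m$ conditionally independent copies of $\eta$, and $X_v\in\R^m$ collects the resulting values at $v$.
\end{definition}

The parameters of a unit are never observed. The pairs $(\alpha_v,\omega_v)$ may be constant; letting them vary allows non-Gaussian noise. Ordinary cross-sectional data correspond to $m=1$.

\begin{proposition}\label{prop:markov}
The law of a heterogeneous Gaussian SCM on $G$ is Markovian to $G$.
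\end{proposition}

\begin{proof}
Put $\epsilon_v=(\eta_v,\alpha_v,(\theta_{u\to v})_{u\in\pa(v)})$, and let $A$ and $A'$ be disjoint sets joined by no arc. Given the parameters, $\epsilon_A$ and $\epsilon_{A'}$ are independent. The conditional law of $\epsilon_A$ depends only on the parameters of the nodes in $A$, the arrows into $A$, and the arcs within $A$. These are independent of the corresponding parameters for $A'$. Hence $\epsilon_A$ and $\epsilon_{A'}$ are independent, and Lemma~\ref{lem:markov} applies.
\end{proof}

\begin{example}[Cancellation on average]\label{ex:triangle}
With independent standard normal noises, let
\[
X_1=\eta_1,\qquad X_2=aX_1+\eta_2,\qquad X_3=cX_1+bX_2+\eta_3,
\]
where $a=1\pm\tau$, $b=1\pm\tau$ and $c=-1\pm\tau$, with independent fair signs. For $\tau=0$ we have $1\ci 3$, and faithfulness fails. For $\tau>0$ we still have $\E(X_3\cd X_1)=0$, but
\[
\E(X_3^2\cd X_1)=(3\tau^2+\tau^4)X_1^2+2+\tau^2 .
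\]
\end{example}

Here a second moment reveals the dependence. This argument does not extend to general $C$, since conditioning on $X_C$ makes the parameters dependent on one another and on the noises.

\section{Partial covariances on grids}\label{sec:grid}

In this section the parameters are not random. We fix $\omega$, a set $C$, and distinct nodes $i,j\in W:=V\setminus C$. A \emph{two-point grid} is a product $\Theta=\prod_{e\in E}\Theta_e$ of two-element subsets of $\R$. It is \emph{admissible} if $\Omega$ is positive definite at each of its points. For a DAG every grid is admissible.

\subsection{A bordered matrix}

Let $R$ be the $V\times W$ matrix formed by the columns of $I-B$ indexed by $W$, and put
\[
N(\theta)=\begin{pmatrix}\Omega&R\\ R^\top&0\end{pmatrix}.
\]
We index the first block by $v\in V$, and the second by copies $u'$ of the nodes $u\in W$. Let $F(\theta)$ be the $(i',j')$ entry of the adjugate of $N(\theta)$. It is a polynomial on $\R^E$.

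If $\Omega$ is positive definite, then the precision matrix of $X_W$ given $X_C$ is $R^\top\Omega^{-1}R$. The lower right block of $N^{-1}$ is $-(R^\top\Omega^{-1}R)^{-1}$. Therefore
\begin{equation}\label{eq:F}
F(\theta)=0\iff \Cov_\theta(X_i,X_j\cd X_C)=0 .
\end{equation}

The advantage of $N$ is that each parameter occupies at most one symmetric pair of entries. Let $\Gamma$ be the weighted undirected graph of its off-diagonal entries. It has
\begin{itemize}
\item an edge $uu'$ of weight $1$ for each $u\in W$;
\item an edge $u'v$ of weight $-\theta_{u\to v}$ for each arrow $u\to v$ with $u\in W$;
\item an edge $uv$ of weight $\theta_{u\leftrightarrow v}$ for each arc.
\end{itemize}
Grouping the terms of the Leibniz formula gives the usual path expansion of a cofactor \citep{jones}:
\begin{equation}\label{eq:paths}
F(\theta)=\sum_{\pi}(-1)^{|\pi|}\,w_\pi(\theta)\det N_\pi(\theta).
\end{equation}
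Here $\pi$ runs over the paths from $i'$ to $j'$ in $\Gamma$, $|\pi|$ is the number of edges of $\pi$, and $w_\pi$ is the product of their weights. The matrix $N_\pi$ is obtained by deleting the rows and columns of the vertices of $\pi$. An empty determinant equals $1$.

We shall use two properties of $F$.
\begin{enumerate}[(F1)]
\item For each node $v$, the polynomial $F$ has total degree at most two in the parameters of the edges with an arrowhead at $v$. Indeed, these occur only in row $v$ and column $v$ of $N$.
\item Changing the signs of the parameters of all edges at $v$ multiplies $F$ by $\pm1$. Indeed, this conjugates $N$ by the diagonal matrix with $-1$ at $v$, and at $v'$ if $v\in W$, and $1$ elsewhere.
\end{enumerate}

\subsection{Changes of sign}

For $\sigma\in\{-1,1\}^E$, write $\sigma\theta=(\sigma_e\theta_e)_{e\in E}$. Property (F2) changes signs one node at a time. The next lemma shows that vanishing on a grid allows us to change them one edge at a time.

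\begin{lemma}\label{lem:signs}
If $F$ vanishes on a two-point grid $\Theta$, then $F(\sigma\theta)=0$ for all $\theta\in\Theta$ and $\sigma\in\{-1,1\}^E$.
\end{lemma}

\begin{proof}
List the nodes as $v_1,v_2,\dots$, with children before parents. Let $E_k$ be the set of edges whose earlier endpoint is $v_k$. Every edge of $E_k$ has an arrowhead at $v_k$, and every other edge at $v_k$ lies in $E_1\cup\dots\cup E_{k-1}$.

Suppose inductively that $F(\theta)=0$ whenever $\theta_e\in\Theta_e\cup(-\Theta_e)$ for $e\in E_1\cup\dots\cup E_{k-1}$, and $\theta_e\in\Theta_e$ for all other $e$. Fix such values outside $E_k$, and regard $F$ as a polynomial $f(t)$ in $t=(\theta_e)_{e\in E_k}$. By (F1), $f$ has degree at most two. It vanishes on $\Theta'=\prod_{e\in E_k}\Theta_e$. By (F2) at $v_k$ and the induction hypothesis, $f(-t)$ also vanishes for $t\in\Theta'$.

Hence the linear part and the even part of $f$ vanish separately on $\Theta'$. Taking a difference in one coordinate shows that each coefficient of the linear part is zero. Taking a mixed difference in two coordinates $e\ne e'$ shows that the coefficient of $t_et_{e'}$ is zero. Thus
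\[
f(t)=a+\sum_{e\in E_k}a_et_e^2 .
\]
This is unchanged by the sign of any $t_e$, which completes the induction.
\end{proof}

We now average over signs to isolate one path. Random signs were used in a similar way by \citet{godsil} to remove the cycles from a determinant.

\begin{lemma}\label{lem:average}
Suppose that $F$ vanishes on a two-point grid $\Theta$. Let $\pi$ be a path from $i'$ to $j'$ in $\Gamma$, and let $\sigma$ be uniform on $\{-1,1\}^E$. Then
\[
H_\pi(\theta):=\E\det N_\pi(\sigma\theta)
\]
is affine in each $\theta_e^2$ and vanishes on $\Theta$.
\end{lemma}

\begin{proof}
The polynomial $H_\pi$ is even and of degree at most two in each variable. This gives the first claim.

Let $D\subseteq E$ be the set of edges whose parameters occur on $\pi$, and put $\chi(\sigma)=\prod_{e\in D}\sigma_e$. The average $\E[\chi(\sigma)F(\sigma\theta)]$ retains the monomials of $F$ whose odd exponents occur exactly on $D$.

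When the determinants in \eqref{eq:paths} are expanded, each term corresponds to a path $\tilde\pi$ and a permutation of the remaining vertices. Let $U$ consist of the edges of $\tilde\pi$ and of the permutation cycles of length at least three. The term uses each edge of $U$ once, and every other edge of $\Gamma$ twice or not at all. Only $i'$ and $j'$ have odd degree in $U$, so every degree in the symmetric difference of $U$ and $\pi$ is even. If the term is retained, this symmetric difference contains only edges of the form $uu'$. These are pairwise disjoint, so it is empty. Hence $U=\pi$, and so $\tilde\pi=\pi$. It follows that
\[
\E[\chi(\sigma)F(\sigma\theta)]=(-1)^{|\pi|}\,w_\pi(\theta)\,H_\pi(\theta).
\]

By Lemma~\ref{lem:signs}, the left side vanishes on $\Theta$. The polynomial $H_\pi$ does not involve the parameters in $D$, and each $\Theta_e$ contains a non-zero value. We can therefore make $w_\pi$ non-zero without changing $H_\pi$, and the second claim follows.
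\end{proof}

\subsection{Two values per edge suffice}

\begin{theorem}\label{thm:grid}
Let $i$ and $j$ be connected given $C$ in a directed ancestral graph. Then every admissible two-point grid contains a point $\theta$ with $\Cov_\theta(X_i,X_j\cd X_C)\ne0$.
\end{theorem}

\begin{proof}
Suppose not. By \eqref{eq:F}, the polynomial $F$ vanishes on an admissible two-point grid $\Theta$.

\emph{Step 1: a path and a matching.} Take $\rho$ and the paths $\delta_h$ from Lemma~\ref{lem:path}. We lift $\rho$ to a path $\pi$ from $i'$ to $j'$ in $\Gamma$. An arrowhead at $v$ corresponds to the vertex $v$, and a tail at $v$ to the vertex $v'$. Tails occur only at non-colliders and endpoints, which lie in $W$, so $v'$ exists. We insert the edge $vv'$ wherever an arrowhead meets a tail, and at each endpoint that carries an arrowhead.

Let $V_0$ be the set of $v\in V$ that are not vertices of $\pi$, and let $W_0$ be the set of $u\in W$ such that $u'$ is not a vertex of $\pi$. The set $V_0$ contains every node off $\rho$. The set $W_0$ consists of the nodes of $W$ off $\rho$ and the colliders of $\rho$ outside $C$. We have
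\[
N_\pi=\begin{pmatrix}\Omega_0&R_0\\ R_0^\top&0\end{pmatrix},
\qquad \Omega_0=\Omega_{V_0,V_0},\quad R_0=R_{V_0,W_0}.
\]
Define $g\colon W_0\to V_0$ as follows. If $u$ lies on some $\delta_h$, let $g(u)$ be the next node of $\delta_h$. Otherwise let $g(u)=u$. By Lemma~\ref{lem:path}, this map is well defined and injective.

Let $M(\theta)$ be the minor of $R_0$ with rows $g(W_0)$. It is affine in each arrow parameter. Each of its terms matches every column $u$ to row $u$ or to a child of $u$, and the arrows used determine this matching. Thus distinct terms are distinct monomials. Since $g$ supplies one term, $M$ is not the zero polynomial.

\emph{Step 2: a point at which all signs are admissible.} Call an arc $e$ \emph{symmetric} if $\Theta_e=-\Theta_e$. Define $\theta^*$ by setting $\theta^*_e=0$ on the non-symmetric arcs, and choosing a non-zero element of $\Theta_e$ on every other edge. The two values of a non-symmetric arc have different squares. Lemma~\ref{lem:average} therefore gives
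\begin{equation}\label{eq:H}
H_\pi(\theta^*)=0 .
\end{equation}

We claim that $\Omega(\sigma\theta^*)$ is positive definite for every $\sigma$. Write it as $\Delta+A$, where $\Delta$ is diagonal and $A$ is supported on the symmetric arcs. Let $A'$ be supported on the non-symmetric arcs, with entries taken from their sets $\Theta_e$. For every diagonal sign matrix $S$, the matrix $\Delta+SAS+A'$ is the value of $\Omega$ at a point of $\Theta$. It is thus positive definite, and so is its conjugate $\Delta+A+SA'S$. Averaging over $S$ removes the last term and proves the claim.

\emph{Step 3: positivity.} By Step 2 and the Schur complement formula, at every point $\sigma\theta^*$ we have
\[
(-1)^{|W_0|}\det N_\pi=\det\Omega_0\cdot\det\bigl(R_0^\top\Omega_0^{-1}R_0\bigr)\ge0 .
\]
The inequality is strict if $R_0$ has full column rank. A non-zero polynomial that is affine in each variable cannot vanish on a product of two-element sets. The arrow coordinates of $\theta^*$ are non-zero, so $M(\sigma\theta^*)\ne0$ for some $\sigma$. Hence $(-1)^{|W_0|}H_\pi(\theta^*)>0$, contradicting \eqref{eq:H}.
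\end{proof}

With a third value, some arrows need not vary at all.

\begin{corollary}\label{cor:forest}
Let $E_0$ be a set of arrows that contains no cycle when directions are ignored. The conclusion of Theorem~\ref{thm:grid} also holds for admissible grids with one non-zero value on each edge of $E_0$ and three values on every other edge.
\end{corollary}

\begin{proof}
Suppose that $F$ vanishes on such a grid. By (F1), it then vanishes for all real values of the parameters outside $E_0$. Every pattern of signs on a forest can be produced by changing signs at nodes. By (F2), $F$ therefore vanishes on the two-point grid with values $\pm\theta_e$ on $E_0$ and $\{0,\varepsilon\}$ elsewhere. This grid is admissible for small $\varepsilon>0$, contradicting Theorem~\ref{thm:grid}.
\end{proof}

\section{Faithfulness under Gaussian noise}\label{sec:gauss}

Theorem~\ref{thm:grid} finds the required dependence in some part of the population. We next show that mixing cannot erase it. Part (a) below uses the linear independence that underlies the identifiability of finite Gaussian mixtures \citep{yakowitz}.

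\begin{lemma}\label{lem:mixture}
Let $\mu$ be a random vector and $K$ a random positive definite matrix, both indexed by $\{i,j\}\cup C$. Given $(\mu,K)$, draw $m$ independent vectors from $\mathcal N(\mu,K^{-1})$, and let $Y_v\in\R^m$ collect their coordinates at $v$.
\begin{enumerate}[(a)]
\item Let $m=1$, and let $(\mu,K)$ take finitely many values. If $Y_i$ and $Y_j$ are independent given $Y_C=z$ for even one $z$, then $K_{ij}=0$ almost surely.
\item Let $m=1$ and $\mu=0$. If $Y_i\ci Y_j\cd Y_C$, then every atom of the law of $K$ has $(i,j)$ entry zero.
\item Let $m\ge3$, and let $\det K$ be bounded. If $Y_i\ci Y_j\cd Y_C$, then $K_{ij}=0$ almost surely.
\end{enumerate}
In (a), the conditional law is the one defined by the continuous joint density.
\end{lemma}

\begin{proof}
Let $p$ be the density of $(Y_i,Y_j,Y_C)$, written as the mixture of the Gaussian densities.

(a) We have $p(x,y,z)\,p(0,0,z)=p(x,0,z)\,p(0,y,z)$. Both sides are finite sums of terms $c\,e^{Q(x,y)}$, where $c>0$ and $Q$ is a real polynomial without constant term. For distinct such $Q$, the functions $e^{Q}$ are linearly independent: restrict them to a line through the origin on which the polynomials remain distinct, and compare growth. Since the coefficients are positive, every exponent on the left also occurs on the right. No exponent on the right contains $xy$, while the coefficient of $xy$ in an exponent on the left is $-K_{ij}$.

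(b) We can write $p(w)=\int e^{-w^\top Kw/2}\,\nu(dK)$, where $\nu$ is a $\sigma$-finite measure equivalent to the law of $K$. Let $\nu_w$ be the image of $\nu$ under $K\mapsto w^\top Kw/2$. Its Laplace transform at $s>0$ is $p(\sqrt s\,w)$. For $\xi=(x,x',y,y',z)$, put
\[
w_1=(x,y,z),\quad w_2=(x',y',z),\quad w_3=(x,y',z),\quad w_4=(x',y,z).
\]
For almost every $\xi$, identity \eqref{eq:rank} holds at $\sqrt s\,\xi$, with finite terms, for almost every $s>0$. Uniqueness of Laplace transforms gives
\begin{equation}\label{eq:conv}
\nu_{w_1}*\nu_{w_2}=\nu_{w_3}*\nu_{w_4}.
\end{equation}

For $K\ne K'$, the set $\{w:w^\top Kw=w^\top K'w\}$ is Lebesgue null. By Fubini's theorem, for almost every $w$ the non-atomic part of $\nu$ has a non-atomic image. For such $w$, every atom of $\nu_w$ is the image of an atom of $\nu$.

Now let $L$ be an atom of $\nu$. The atoms of a convolution of positive measures are the sums of atoms of its factors. By \eqref{eq:conv}, for almost every $\xi$ there are thus atoms $L',L''$ of $\nu$ with
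\[
w_1^\top Lw_1+w_2^\top Lw_2=w_3^\top L'w_3+w_4^\top L''w_4 .
\]
There are countably many pairs $(L',L'')$. One pair therefore works on a set of positive measure, and hence identically in $\xi$. Comparing coefficients of $xy$ gives $L_{ij}=0$.

(c) By dominated convergence $p$ is continuous, so \eqref{eq:rank} holds everywhere. If $x,y\in\R^m$ are orthogonal to $(1,\dots,1)$, then
\[
p(x,y,0)=\E\Bigl[c\,\exp\bigl(-\tfrac12K_{ii}\|x\|^2-K_{ij}\,x^\top y-\tfrac12K_{jj}\|y\|^2\bigr)\Bigr],
\]
where $c=c(\mu,K)>0$. Since $m\ge3$, we can choose orthonormal vectors $a,b$ orthogonal to $(1,\dots,1)$. The value $p(0,y,0)$ is the same for $y=a,-a,b$. By \eqref{eq:rank}, so is $p(a,y,0)$. Therefore
\[
0=p(a,a,0)+p(a,-a,0)-2p(a,b,0)=2\,\E\bigl[c\,e^{-(K_{ii}+K_{jj})/2}(\cosh K_{ij}-1)\bigr],
\]
and $K_{ij}=0$ almost surely.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
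Consider a heterogeneous Gaussian SCM on a directed ancestral graph $G$, with $m$ observations per unit. Its law is faithful to $G$ under each of the following conditions.
\begin{enumerate}[(a)]
\item $m=1$, all parameters take finitely many values, and no $\theta_e$ is constant.
\item $m=1$, all intercepts $\alpha_v$ are zero, the law of each $\omega_v$ has an atom, and the law of each $\theta_e$ has at least two atoms.
\item $m\ge3$, no $\theta_e$ is almost surely constant, and $\Omega\succeq\delta I$ almost surely for some $\delta>0$.
\end{enumerate}
Under (a), if $i$ and $j$ are connected given $C$, then $X_i$ and $X_j$ are dependent given $X_C=z$ for every $z$.
\end{theorem}

\begin{proof}
The law is Markovian by Proposition~\ref{prop:markov}. Let $i$ and $j$ be connected given $C$. Put $O=\{i,j\}\cup C$ and $K=(\Sigma_{O,O})^{-1}$. Given the parameters, each observation of $X_O$ is Gaussian with precision $K$, and $K_{ij}=0$ exactly when the partial covariance of $i$ and $j$ given $C$ is zero.

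Under (a) or (b), choose an atom of each $\omega_v$ and two atoms of each $\theta_e$. By independence, every point of the resulting grid has positive probability. In particular, the grid is admissible. By Theorem~\ref{thm:grid}, the law of $K$ has an atom with non-zero $(i,j)$ entry. Parts (a) and (b) of Lemma~\ref{lem:mixture} give the claims.

Under (c), choose $\omega$ and a two-point grid in the supports of the parameters. The support of $(\theta,\omega)$ is a product, $\Omega\succeq\delta I$ on it, and $K$ is continuous on it. By Theorem~\ref{thm:grid}, $K_{ij}\ne0$ at a point of the support, and hence with positive probability. The matrix $T$ is triangular with unit diagonal in a topological order. The Cauchy--Binet formula therefore gives
\[
\det\Sigma_{O,O}\ge\delta^{|O|}\det\bigl((TT^\top)_{O,O}\bigr)\ge\delta^{|O|}(\det T_{O,O})^2=\delta^{|O|}.
\]
Thus $\det K$ is bounded, and Lemma~\ref{lem:mixture}(c) applies.
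\end{proof}

For a DAG, condition (a) allows each noise to be any finite mixture of Gaussians. Condition (c) includes multilevel models with independent Gaussian random slopes and intercepts.

Independence of the coefficients within one equation is not needed for the Markov property, but it cannot be dropped from the theorem.

\begin{example}[Coefficients that vary together]\label{ex:gain}
Let $X_1,X_2,\eta_3,\eta_4$ be standard normal, let $a,b$ be uniform on $\{1,2\}$, and let all six be independent. Put
\[
X_3=a(X_1+X_2)+\eta_3,\qquad X_4=b(X_1-X_2)+\eta_4 .
\]
All four coefficients are non-constant, and the nodes $3$ and $4$ have common parents. However, $X_1+X_2$ and $X_1-X_2$ are independent, so $3\ci4$.
\end{example}

\begin{remark}\label{rem:mixture}
Lemma~\ref{lem:mixture} fails for unrestricted mixtures with $m=1$. Let $\Sigma$ be a non-diagonal $2\times2$ matrix with $0\prec\Sigma\prec I$. Then $\mathcal N(0,I)$ is the mixture of the dependent laws $\mathcal N(\mu,\Sigma)$ over $\mu\sim\mathcal N(0,I-\Sigma)$.
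\end{remark}

\section{Faithfulness under heavy-tailed noise}\label{sec:tail}

The preceding proofs use the exact form of the Gaussian density. With heavy tails, orders of magnitude are enough, and we obtain a nonparametric result. We use the familiar principle that a large observation is most likely caused by as few large noises as possible; see \citet{gnecco} for another use of heavy tails in causal discovery.

Fix $\gamma>1$, and put $q(t)=(1+|t|)^{-\gamma}$.

\begin{lemma}\label{lem:tail}
Let $A$ be a matrix with $k+1$ linearly independent rows, and with columns indexed by $V$. Let the $\eta_v$ be independent, with density proportional to $q$. Then $A\eta$ has a continuous density $f$ with the following properties.
\begin{enumerate}[(a)]
\item If $w$ is in the span of $k$ linearly independent columns, then $f(tw)\ge c\,t^{-k\gamma}$ for some $c>0$ and all $t\ge1$.
\item If $w$ is in no proper subspace spanned by columns, then $f(tw)=O(t^{-(k+1)\gamma})$ as $t\to\infty$.
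\end{enumerate}
\end{lemma}

\begin{proof}
Up to a constant, $f(w)$ is the integral of $\prod_vq(e_v)$ over the affine space $\{e:Ae=w\}$. If $J\subseteq V$ indexes a basis of columns, then $e_{V\setminus J}$ parametrizes this space, with a Jacobian that does not depend on $w$. Since $q$ is bounded, continuous and integrable, $f$ is continuous.

(a) Extend the $k$ columns to a basis $J$, and restrict the integral to $|e_v|\le1$ for $v\notin J$. On this region, $k$ coordinates of $e$ are $O(t)$ and the others are $O(1)$.

(b) The point $w$ has positive distance from each proper subspace spanned by columns. Hence there is $c>0$ such that, whenever $Ae=tw$, the columns with $|e_v|>ct$ contain a basis $J$. Split the integral according to $J$. On each piece the factors indexed by $J$ contribute at most $(ct)^{-(k+1)\gamma}$, and the others have a bounded integral over $e_{V\setminus J}$.
\end{proof}

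\begin{theorem}\label{thm:tail}
Let $G$ be a DAG. For each arrow $e$, let $\Theta_e\subset\R$ be a finite set with at least two elements. Define
\[
r_v(x)=\sum_{b\in\prod_{u\in\pa(v)}\Theta_{u\to v}}q\Bigl(x_v-\sum_{u\in\pa(v)}b_ux_u\Bigr),
\]
so that $r_v(x)=q(x_v)$ if $v$ has no parents. Suppose that $P$ has density $\prod_vp_v(x_v\cd x_{\pa(v)})$, where the conditional densities satisfy
\begin{equation}\label{eq:compare}
\kappa^{-1}r_v(x)\le p_v(x_v\cd x_{\pa(v)})\le\kappa\, r_v(x)
\end{equation}
for some $\kappa<\infty$ and all $v$ and $x$. Then $P$ is faithful to $G$.
\end{theorem}

\begin{proof}
The law $P$ factorizes over $G$, so it is Markovian. Let $i$ and $j$ be connected given $C$, and put $O=\{i,j\}\cup C$ and $k=|C|+1$. For $\theta\in\prod_e\Theta_e$, let $A_\theta$ consist of the rows of $(I-B)^{-1}$ indexed by $O$. Let $f_\theta$ be the corresponding density from Lemma~\ref{lem:tail}, and put $f=\sum_\theta f_\theta$.

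Multiplying \eqref{eq:compare} over $v$ and integrating out $V\setminus O$ shows that the density of $X_O$ is within constant factors of $f$. Suppose that $i\ci j\cd C$. By \eqref{eq:rank} and the continuity of $f$, there is $\kappa'<\infty$ such that
\begin{equation}\label{eq:ratio}
f(x,y,z)\,f(x',y',z)\le\kappa'\,f(x,y',z)\,f(x',y,z)\quad\text{everywhere}.
\end{equation}

By Theorem~\ref{thm:grid} with $\Omega=I$, for some $A=A_\theta$ the minor of $AA^\top$ with rows $\{i\}\cup C$ and columns $\{j\}\cup C$ is non-zero. By the Cauchy--Binet formula, there is a set $S$ of $k$ columns such that both $A_{\{i\}\cup C,S}$ and $A_{\{j\}\cup C,S}$ are invertible. These columns therefore span a hyperplane
\[
\{(x,y,z):y=ax+d^\top z\}\qquad\text{with } a\ne0 .
\]

Put $y=ax+d^\top z$ and $y'=ax'+d^\top z$. Since $a\neq0$, each of $(x,y',z)$ and $(x',y,z)$ is an invertible linear function of $(x,x',z)$. We can thus choose $(x,x',z)$ so that both points avoid the finitely many proper subspaces spanned by columns of any one of the matrices $A_\theta$.

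Now multiply all four points by $t$. By Lemma~\ref{lem:tail}, the left side of \eqref{eq:ratio} is at least a positive multiple of $t^{-2k\gamma}$, while the right side is $O(t^{-2(k+1)\gamma})$. This is a contradiction for large $t$.
\end{proof}

\begin{example}[Nonlinear mechanisms]
Condition \eqref{eq:compare} holds for the SCM
\[
X_v=\sum_{u\in\pa(v)}\theta_{u\to v}X_u+g_v(X_{\pa(v)})+s_v(X_{\pa(v)})\,\eta_v
\]
under the following assumptions. The coefficients and noises are mutually independent. The coefficients are finite-valued and non-constant, and the $\eta_v$ have Student distributions with a common number of degrees of freedom. The functions $g_v$, $s_v$ and $1/s_v$ are bounded and measurable. No choice of such functions can produce an unfaithful distribution.
\end{example}

\begin{remark}\label{rem:forest}
In Theorems~\ref{thm:main} and~\ref{thm:tail}, the arrows of a forest may have constant non-zero coefficients, provided that every other edge has at least three values. Here ``values'' means atoms in Theorem~\ref{thm:main}(b) and support points in Theorem~\ref{thm:main}(c). The proofs are the same, with Corollary~\ref{cor:forest} in place of Theorem~\ref{thm:grid}. Example~\ref{ex:triangle} with $\tau=0$ shows that a cycle of constant arrows can cause a failure.
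\end{remark}

\section{Structure learning under heterogeneous effects}\label{sec:learning}

Let $O$ and $S$ be disjoint sets of observed and selection variables; the remaining nodes are unobserved. By Theorem~4.18 of \citet{rs}, there is a maximal ancestral graph $G_O^S$ on $O$ in which $A\perp B\cd C$ holds exactly when $A\perp B\cd C\cup S$ holds in $G$. It may have undirected edges if $S\ne\varnothing$. We write $G_O$ when $S=\varnothing$.

\begin{corollary}\label{cor:learning}
Under the conditions of Theorem~\ref{thm:main} or Theorem~\ref{thm:tail}, the law of $X_O$ is faithful to $G_O$ for every $O\subseteq V$. It satisfies both ordered stabilities with respect to $G_O$, and every natural structure-learning algorithm returns a graph Markov equivalent to $G_O$.

Under condition (a) of Theorem~\ref{thm:main}, the law of $X_O$ given $X_S=s$ is also faithful to $G_O^S$ for every $s$.
\end{corollary}

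\begin{proof}
The first part follows from the two theorems and Proposition~\ref{prop:natural}. For the second, the densities are positive and continuous, so an independence given $X_{C\cup S}$ holds at every value of $X_S$. By the last claim of Theorem~\ref{thm:main}, each connection gives a dependence at every such value.
\end{proof}

Since there are no exceptional parameters, compactness gives a finite-sample guarantee. Fix $O\subseteq V$ and $\delta>0$. Let $\mathcal M_\delta$ be the class of models in Theorem~\ref{thm:main}(a), over all directed ancestral graphs on $V$, such that:
\begin{itemize}
\item all parameters lie in $[-1/\delta,1/\delta]$, and $\Omega\succeq\delta I$;
\item each value of each $\theta_e$ and each $(\alpha_v,\omega_v)$ has probability at least $\delta$;
\item each $\theta_e$ has two values that are at least $\delta$ apart.
\end{itemize}
None of these conditions refers to cancellation between paths.

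\begin{corollary}\label{cor:uniform}
There is an estimator of the Markov equivalence class of $G_O$, based on $n$ independent copies of $X_O$, whose error probability is at most $c_1e^{-c_2n}$ throughout $\mathcal M_\delta$. The constants $c_1,c_2>0$ depend only on $|V|$ and $\delta$.
\end{corollary}

\begin{proof}
For a graph $G$, let $\mathcal P_G$ be the set of distribution functions of $X_O$ arising from models on $G$ in $\mathcal M_\delta$. Each parameter has at most $1/\delta$ values. Listing values and probabilities, with repetitions allowed, represents $\mathcal P_G$ as a continuous image of a finite union of compact sets. Hence $\mathcal P_G$ is compact in the supremum norm.

If $G_O$ and $G'_O$ are not Markov equivalent, then $\mathcal P_G$ and $\mathcal P_{G'}$ are disjoint by Corollary~\ref{cor:learning}. There are finitely many graphs, so all such pairs are at distance more than $2\lambda$, for some $\lambda>0$. Choose a graph $G$ for which $\mathcal P_G$ is closest to the empirical distribution function, and return the class of $G_O$. This is correct whenever the empirical distribution function is within $\lambda$ of the true one. The inequality of \citet{vc} bounds the probability of the contrary by $c_1e^{-c_2n}$, uniformly over all laws.
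\end{proof}

No such estimator exists for constant coefficients that are merely bounded away from zero. Example~\ref{ex:triangle} with $\tau=0$ has the same law as a linear model on $1\to2\leftarrow3$ with coefficients $1$ and $1/2$.

\section{Summary and discussion}\label{sec:summary}

In linear Gaussian models, independent variation of the edge parameters over finitely many values rules out every violation of faithfulness, as soon as each parameter takes two values. This holds for all directed ancestral graphs, all signs and all mean effects, and it is preserved under marginalization and under selection on a fixed value. For DAGs whose noises have a common power-law tail, the same conclusion survives any change of the conditional densities by bounded factors. For these classes of SCMs, the ordered stabilities of \citet{ss} follow from a description of the individual mechanisms.

The dependence that heterogeneity guarantees need not appear in partial correlations, as Example~\ref{ex:triangle} shows. An algorithm must use a test that is sensitive to general conditional dependence. The dependence can also be weak when the heterogeneity is small. The constants in Corollary~\ref{cor:uniform} are not explicit, and we make no claim about their behaviour as the number of nodes grows.

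One natural case remains open: a single observation per unit, with coefficients whose laws have no atoms, such as Gaussian random slopes. Theorem~\ref{thm:grid} still shows that a positive fraction of the units exhibits each connection. By Remark~\ref{rem:mixture}, however, no statement about arbitrary Gaussian mixtures can transfer this to the population. A proof would have to make further use of the structure of the model.

\begin{thebibliography}{99}

\bibitem[Alon(1999)]{alon}
N.~Alon. Combinatorial Nullstellensatz. \emph{Combinatorics, Probability and Computing}, 8:7--29, 1999.

\bibitem[Andersen(2013)]{andersen}
H.~Andersen. When to expect violations of causal faithfulness and why it matters. \emph{Philosophy of Science}, 80:672--683, 2013.

\bibitem[Becker et~al.(2000)]{becker}
A.~Becker, D.~Geiger, and C.~Meek. Perfect tree-like Markovian distributions. In \emph{Uncertainty in Artificial Intelligence}, 2000.

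\bibitem[Boeken et~al.(2024)]{boeken}
P.~Boeken, P.~Forr\'e, and J.~M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

\bibitem[Cartwright(1999)]{cartwright}
N.~Cartwright. \emph{The Dappled World}. Cambridge University Press, 1999.

\bibitem[Fallat et~al.(2017)]{fallat}
S.~Fallat, S.~Lauritzen, K.~Sadeghi, C.~Uhler, N.~Wermuth, and P.~Zwiernik. Total positivity in Markov structures. \emph{Annals of Statistics}, 45:1152--1184, 2017.

\bibitem[Geiger and Pearl(1990)]{geiger}
D.~Geiger and J.~Pearl. On the logic of causal models. In \emph{Uncertainty in Artificial Intelligence 4}. North-Holland, 1990.

\bibitem[Gnecco et~al.(2021)]{gnecco}
N.~Gnecco, N.~Meinshausen, J.~Peters, and S.~Engelke. Causal discovery in heavy-tailed models. \emph{Annals of Statistics}, 49:1755--1778, 2021.

\bibitem[Godsil and Gutman(1981)]{godsil}
C.~D. Godsil and I.~Gutman. On the matching polynomial of a graph. In \emph{Algebraic Methods in Graph Theory}, pages 241--249. North-Holland, 1981.

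\bibitem[Guo et~al.(2023)]{guo}
S.~Guo, V.~T\'oth, B.~Sch\"olkopf, and F.~Husz\'ar. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Hildreth and Houck(1968)]{hildreth}
C.~Hildreth and J.~P. Houck. Some estimators for a linear model with random coefficients. \emph{Journal of the American Statistical Association}, 63:584--595, 1968.

\bibitem[Jones and West(2005)]{jones}
B.~Jones and M.~West. Covariance decomposition in undirected Gaussian graphical models. \emph{Biometrika}, 92:779--786, 2005.

\bibitem[Meek(1995)]{meek}
C.~Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{Uncertainty in Artificial Intelligence}, 1995.

\bibitem[Raskutti and Uhler(2018)]{raskutti}
G.~Raskutti and C.~Uhler. Learning directed acyclic graph models based on sparsest permutations. \emph{Stat}, 7:e183, 2018.

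\bibitem[Richardson and Spirtes(2002)]{rs}
T.~Richardson and P.~Spirtes. Ancestral graph Markov models. \emph{Annals of Statistics}, 30:962--1030, 2002.

\bibitem[Robins et~al.(2003)]{robins}
J.~M. Robins, R.~Scheines, P.~Spirtes, and L.~Wasserman. Uniform consistency in causal inference. \emph{Biometrika}, 90:491--515, 2003.\bibitem[Sadeghi(2017)]{sadeghi}
K.~Sadeghi. Faithfulness of probability distributions and graphs. \emph{Journal of Machine Learning Research}, 18:1--29, 2017.

\bibitem[Sadeghi and Soo(2022)]{ss}
K.~Sadeghi and T.~Soo. Conditions and assumptions for constraint-based causal structure learning. \emph{Journal of Machine Learning Research}, 23:1--34, 2022.

\bibitem[Saeed et~al.(2020)]{saeed}
B.~Saeed, S.~Panigrahi, and C.~Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Spirtes et~al.(2000)]{sgs}
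P.~Spirtes, C.~Glymour, and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.

\bibitem[Steel(2006)]{steel}
D.~Steel. Homogeneity, selection, and the faithfulness condition. \emph{Minds and Machines}, 16:303--317, 2006.

\bibitem[Teh et~al.(2024)]{teh}
K.~Z. Teh, K.~Sadeghi, and T.~Soo. A general framework on conditions for constraint-based causal learning. arXiv:2408.07575, 2024.

\bibitem[Uhler et~al.(2013)]{uhler}
C.~Uhler, G.~Raskutti, P.~B\"uhlmann, and B.~Yu. Geometry of the faithfulness assumption in causal inference. \emph{Annals of Statistics}, 41:436--463, 2013.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16:264--280, 1971.

\bibitem[Vollmer et~al.(2026)]{vollmer}
S.~Vollmer, B.~Bazaluk, A.~Markham, A.~G. Reisach, L.~Gresele, and S.~Weichwald. Nonparametric faithfulness violations due to cancellations of directed paths. arXiv:2612.35099, 2026.

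\bibitem[Yakowitz and Spragins(1968)]{yakowitz}
S.~J. Yakowitz and J.~D. Spragins. On the identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 39:209--214, 1968.

\end{thebibliography}

\end{document}
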